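\documentclass[a4paper,reqno,11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{no}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}

\title[Estimating catastrophes in a fractional queue]{On a sharp threshold for estimating catastrophes in a fractional queue with independent clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a queue whose arrivals, potential services and catastrophes are independent fractional Poisson processes of orders $\alpha,\beta,\gamma\in(0,1)$. One path is observed, together with the cause of each jump. We prove that the catastrophe rate can be consistently estimated if and only if $\alpha+\gamma\geq1$. Below this threshold infinitely many catastrophes are seen, and yet different rates give equivalent laws for the whole path. For parameters inside a given compact rectangle, one estimator attains the optimal speed of convergence for $\gamma$ in every regime, and for the catastrophe rate whenever $\alpha+\gamma\ge1$. It is asymptotically efficient above the threshold. At the threshold it has two different logarithmic speeds and an explicit Brownian limit. For the ordinary $GI/GI/1$ queue with finite mean service time and fractional Poisson catastrophes, we show that the threshold becomes an integral test.
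\end{abstract}

\maketitle

\section{Introduction}

A queueing model can be put to use only after its parameters have been recovered from a record of the system. Catastrophes raise a particular difficulty here. A catastrophe removes every customer, so those that follow it before the next arrival leave no trace. This does no harm in a Markovian model. It may matter a great deal when events come in bursts separated by long pauses, which is the situation that fractional models are meant to describe.

The fractional $M/M/1$ queue is due to Cahoy, Polito and Phoha \cite{CPP}, and catastrophes were added in \cite{ALP}; see \cite{KP} for recent extensions. Souza and Rodriguez \cite{SR}, building on \cite{CPP,CUW}, estimated the catastrophe rate from the times between jumps and the proportion of jumps caused by catastrophes. In these models a Markovian queue runs on a single random clock, so arrivals, services and catastrophes all pause together. Butt, Georgiou and Scalas \cite{BGS} gave arrivals and services independent clocks, and the resulting \emph{restless} queue is studied further in \cite{AC,GSV}. Since catastrophes usually come from outside the system, it is natural to give them a clock of their own too. We know of no earlier work on estimation in this setting.

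We ask whether the catastrophe rate $\xi$ can still be estimated, and how well. Let $\alpha,\gamma\in(0,1)$ be the orders of the arrival and catastrophe streams, and put $\kappa=\alpha+\gamma-1$. Suppose that the restless queue with catastrophes is observed on $[0,T]$ and that, as in \cite{SR}, the cause of each jump is recorded. Our answer, in orders of magnitude as $T\to\infty$, is the following.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
 & catastrophes seen & optimal error for $\gamma$ & optimal error for $\xi$\\
\hline
$\kappa>0$ & $T^{\kappa}$ & $T^{-\kappa/2}$ & $T^{-\kappa/2}$\\
$\kappa=0$ & $(\log T)^2$ & $(\log T)^{-1}$ & $(\log T)^{-1/2}$\\
$\kappa<0$ & $\log T$ & $(\log T)^{-1/2}$ & no consistent estimator\\
\hline
\end{tabular}
\end{center}

\noindent
In particular, if the three independent streams have the same order $\alpha$, then $\xi$ can be estimated if and only if $\alpha\geq1/2$. For $\kappa\ge0$ we also find the limit law of our estimator and the local limit of the likelihood. The threshold does not come from the restless server: it is the same for an ordinary server with any law of service times. If that law has a finite mean, we obtain a necessary and sufficient condition for arbitrary renewal arrivals.

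The closest probabilistic work concerns the oscillating random walk of Kemperman \cite{Kem}, whose one-sided version encodes the way two renewal processes interlace. That walk is recurrent exactly when $\alpha+\gamma\geq1$, and the sum of cotangents used below appears in the recurrence criterion of Menshikov, Petritis and Wade \cite{MPW}. The invariant measure of its overshoots is given by Vysotsky \cite{Vys}, and the exponent $\kappa$ is familiar from intersections of renewal processes \cite{AB}. Harris and Keane \cite{HK} proved a dichotomy of a similar flavour for coins biased at hidden renewal times. Our contribution is the statistical theory of Section 3. It rests on the fact that a catastrophe seen after a long idle period is informative about $\gamma$, but says almost nothing about $\xi$.

Section 2 defines the model, represents it by a random affine recursion, and collects the limit theorems that we need. Section 3 contains the main results, Theorems \ref{teo:main}, \ref{teo:sub} and \ref{teo:gigi}. Section 4 is a short conclusion.

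\section{The model and results}

A fractional Poisson process of order $\gamma\in(0,1)$ and rate $\xi>0$ is a renewal process whose gaps have the Mittag-Leffler law $ML(\gamma,\xi)$, with Laplace transform $\xi/(\xi+s^\gamma)$. The tail of this law is (see \cite{GKMR})
\begin{equation}\label{eq:mix}
\bar F(t)=\int_0^\infty e^{-xt}k_{\gamma,\xi}(x)\,dx,\qquad
k_{\gamma,\xi}(x)=\frac{\sin\pi\gamma}{2\pi x\,[\cosh(\gamma\log x-\log\xi)+\cos\pi\gamma]}.
\end{equation}
Thus it is a mixture of exponential laws, and its density $f$ and its hazard rate are decreasing. As $t\to\infty$ we have $\bar F(t)\sim t^{-\gamma}/(\xi\Gamma(1-\gamma))$ and $f(t)\sim\gamma\bar F(t)/t$. The renewal density is $\rho(t)=\xi t^{\gamma-1}/\Gamma(\gamma)$. The counting process is a Poisson process of rate $\xi$ evaluated at $C^\gamma_t$, the inverse of an independent subordinator with Laplace exponent $s^\gamma$ \cite{MNV}.

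\begin{defn}\label{def}
Let $\cA,\cS,\cC$ be independent fractional Poisson processes with orders $\alpha,\beta,\gamma\in(0,1)$ and rates $\lambda,\mu,\xi>0$, respectively. The fractional queue with independent clocks $\{X_t\}_{t\ge0}$ starts at $0$. It increases by one at each point of $\cA$, decreases by one at each point of $\cS$ that finds it positive, and is set to $0$ at each point of $\cC$. A catastrophe is effective if it finds $X$ positive. The observations $\cO_T$, $T\le\infty$, are the $\sigma$-field generated by the times and causes of the jumps of $X$ up to time $T$.
\end{defn}

We keep the notation $\kappa=\alpha+\gamma-1$. Subscripts $a$ and $c$ on $\bar F$, $f$, $\rho$, and on $g$ below, refer to $\cA$ and $\cC$. The letter $C$ denotes a finite constant that may change from line to line, and $\Rightarrow$ denotes convergence in distribution.

\subsection{Representation of the model}

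We begin with a standard description of the residual time.

\begin{lema}\label{lem:res}
The distance from $u>0$ to the next point of $\cC$ has the law of $uZ+M$. Here $Z$ and $M$ are independent, $M\sim ML(\gamma,\xi)$, and $Z$ has density
\begin{equation}\label{eq:Z}
\frac{\sin\pi\gamma}{\pi}\,\frac{z^{-\gamma}}{1+z},\qquad z>0.
\end{equation}
The variable $\log Z$ has mean $\pi\cot\pi\gamma$ and variance $\pi^2/\sin^2\pi\gamma$. The density $g(\cdot|u)$ of $uZ+M$ satisfies
\begin{equation}\label{eq:sandwich}
\frac{u}{u+v}\,\rho(u)\bar F(v)\le g(v|u)\le\rho(u)\bar F(v).
\end{equation}
\end{lema}

\begin{proof}
The points of $\cC$ are the values of a stable subordinator at the epochs of an independent Poisson process. The subordinator overshoots $u$ by $uZ$ \cite[Chapter III]{Ber}. Its further increment up to the next epoch is an independent $ML(\gamma,\xi)$ variable, by the strong Markov property. The moments of $\log Z$ follow from $\E Z^s=\sin\pi\gamma/\sin\pi(\gamma-s)$.

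For $w\le v$, the density of $uZ$ at $w$ lies between $u/(u+v)$ and $1$ times $u^{\gamma-1}w^{-\gamma}/(\Gamma(\gamma)\Gamma(1-\gamma))$. Laplace transforms show that the convolution of $w^{-\gamma}/\Gamma(1-\gamma)$ with $f$ is $\xi\bar F$. This gives \eqref{eq:sandwich}.
\end{proof}

We divide time into cycles. Let $c_0=0$, let $a_n$ be the first arrival after $c_{n-1}$, and let $c_n$ be the first catastrophe after $a_n$. The queue is empty on $[c_{n-1},a_n)$, so only the catastrophes $c_n$ can be effective. Put
$$U_n=a_n-c_{n-1},\qquad V_n=c_n-a_n,\qquad N_T=\#\{n\ge1:a_n\le T\}.$$
Let $\cF_n$ be generated by the whole of $\cS$, the arrivals up to $a_{n+1}$, and $c_1,\dots,c_n$. Then $N_T$ is a stopping time and $\cO_T\subset\cF_{N_T}$.

Reveal $\cC$ and $\cA$ in turn, each until it overtakes the other. Each stream starts afresh from its last revealed point. Hence, given $\cF_{n-1}$, the variable $V_n$ has density $g_c(\cdot|U_n)$. Given also $V_n$, the law of the arrivals in $(a_n,a_{n+1}]$ does not involve $(\gamma,\xi)$. By Lemma \ref{lem:res} we may write
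\begin{equation}\label{eq:rec}
V_n=Z_nU_n+M_n,\qquad U_{n+1}=Z_n'V_n+M_n'.
\end{equation}
The vectors $\zeta_n=(Z_n,M_n,Z'_n,M'_n)$ are i.i.d.\ with independent components, and primes refer to the parameters $(\alpha,\lambda)$. In martingale arguments we add $\zeta_1,\dots,\zeta_n$ to $\cF_n$. Likelihood ratios always refer to $\cF_n$ as first defined.

Thus $U_{n+1}=A_nU_n+B_n$, where $A_n=Z_nZ_n'$ and $B_n=Z_n'M_n+M_n'$. All these coefficients have finite moments of small positive and negative orders. The random walk $S_n=\sum_{k\le n}\log A_k$ has drift
$$m=\pi\cot\pi\alpha+\pi\cot\pi\gamma,$$
whose sign is that of $-\kappa$. Define the measures
$$\nu(du)=\int_0^\infty\bar F_c(x)f_a(x+u)\,dx\,du,\qquad
\nu'(dv)=\int_0^\infty\bar F_a(x)f_c(x+v)\,dx\,dv.$$
The kernel $g_c$ carries $\nu$ to $\nu'$, and $g_a$ carries $\nu'$ to $\nu$ \cite[Proposition 1]{Vys}. To check the first claim, integrate the renewal identity
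$$\int_0^w\bar F_c(x)g_c(v|w-x)\,dx=\bar F_c(v)-\bar F_c(w+v)$$
against $f_a(w)\,dw$. The second is symmetric. So $\nu$ is invariant for $\{U_n\}$. Its mass is $\int_0^\infty\bar F_a\bar F_c$, which is finite exactly when $\kappa>0$.

\begin{lema}\label{lem:harris}
If $\kappa\geq0$, the chain $\{U_n\}$ is Harris recurrent, and
\begin{equation}\label{eq:mean}
\E\,\#\{n\le N_T:V_n\le1\}\sim\nu'([0,1])\int_1^T\rho_a(y)\rho_c(y)\,dy .
\end{equation}
\end{lema}

\begin{proof}
Apart possibly from $a_1$, the times $a_n$ are exactly the arrivals whose predecessor in $\cA\cup\cC$ is a catastrophe. Summing over the position $y$ of that catastrophe, we see that the left side of \eqref{eq:mean} equals
$$O(1)+\iint_{y\ge1,\ x+y\le T}\rho_c(y)\,g_a(x|y)\,[\bar F_c(x)-\bar F_c(x+1)]\,dx\,dy .$$
Now \eqref{eq:sandwich} gives \eqref{eq:mean}, whose right side diverges. Moreover,
\begin{equation}\label{eq:minor}
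g_a(u|v)\ge\epsilon_0:=P(Z_1'\le1)f_a(3)\qquad\text{for } v\le1,\ 2\le u\le3 .
\end{equation}
The chains $\{U_n\}$ and $\{V_n\}$ have positive transition densities, and $[0,1]$ is a small set for the second. A transient chain visits a small set a bounded expected number of times, so the chains are recurrent. A recurrent chain is Harris outside a null set \cite[Chapters 8 and 9]{MT}, and a chain with transition densities never enters that set.
\end{proof}

\subsection{Sums over cycles}

A \emph{cycle functional} is a sequence $\varphi_n=\varphi(U_n,\zeta_n,\zeta_{n+1})$. We write $\nu(\varphi)=\int\E\varphi(u,\zeta_1,\zeta_2)\,\nu(du)$. For $\kappa\ge0$, the ratio ergodic theorem \cite[Theorem 17.3.2]{MT} gives
\begin{equation}\label{eq:ratio}
\frac{\sum_{k\le n}\varphi_k}{\sum_{k\le n}\psi_k}\longrightarrow\frac{\nu(\varphi)}{\nu(\psi)}\quad\text{a.s.}
\end{equation}
for integrable $\varphi$ and $\psi$ with $\psi>0$. Approximation by simple functions extends this to $\varphi$ with values in a separable Banach space.

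Let $W$ be a standard Brownian motion, $\Lambda_t=-\min_{[0,t]}W$, and $\tau=\inf\{t:W_t+\Lambda_t=1\}$. Recall that $\Lambda_\tau$ is a standard exponential variable. Put $\chi_t=\pi^{-1}\lambda\xi\sin(\pi\gamma)\Lambda_t$, and
\begin{equation}\label{eq:chi}
\chi=\frac{\lambda\xi\,\Gamma(\kappa)}{\Gamma(\alpha)\Gamma(\gamma)}\,C_1^\kappa\quad\text{if }\kappa>0,\qquad\quad
\chi=\chi_\tau\quad\text{if }\kappa=0.
\end{equation}

\begin{teo}\label{teo:cycles}
Let $T\to\infty$.
\begin{enumerate}[(i)]
\item Let $\kappa>0$. Let $s_n=s(U_n,V_n)$ be vector valued, with $\E[s_n|U_n]=0$ and $\nu(|s|^2)<\infty$. Then
$$\Big(T^{-\kappa}N_T,\ T^{-\kappa/2}\sum_{n\le N_T}s_n\Big)\Rightarrow\big(\nu(1)\chi,\ \sqrt\chi\,\nu(ss^\top)^{1/2}\cN\big),$$
where $\cN$ is a standard normal vector independent of $\chi$.
\item Let $\kappa=0$, $\sigma^2=2\pi^2/\sin^2\pi\gamma$ and $n(t)=\lfloor t\sigma^{-2}\log^2T\rfloor$. For any integrable cycle functional $\varphi$, in the sense of locally uniform convergence in $t$,
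$$\Big(\frac{S_{n(t)}}{\log T},\ \frac{\sum_{k\le n(t)}\varphi_k}{\log T},\ \frac{\sigma^2N_T}{\log^2T}\Big)\Rightarrow\big(W_t,\ \nu(\varphi)\chi_t,\ \tau\big).$$
\item Let $\kappa<0$. Then $n^{-1}\log U_n\to m$ and $N_T/\log T\to1/m$ almost surely.
\end{enumerate}
\end{teo}

\begin{proof}
(i) We use the regeneration method, as in \cite{HL}. By \eqref{eq:minor}, whenever $V_n\le1$ we may, with probability $\epsilon_0$, draw $U_{n+1}$ uniformly from $[2,3]$ independently of the past. In that case we call $c_n$ a regeneration. Regenerations cut the sequence $(U_n,V_n)$ into blocks, which are i.i.d.\ after the first. Put $p=\epsilon_0\nu'([0,1])$. The occupation measure of $U$ in a block is $\nu/p$. So a block contains on average $\nu(1)/p$ cycles. By optional stopping, the sum of $s_n$ over a block has mean zero and covariance $\nu(ss^\top)/p$.

By \eqref{eq:mean}, the expected number of regenerations up to $T$ is asymptotic to $p\lambda\xi T^\kappa/(\kappa\Gamma(\alpha)\Gamma(\gamma))$. Taking Laplace transforms, we find that the duration $D$ of a block satisfies
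$$1-\E e^{-zD}\sim\frac{\Gamma(\alpha)\Gamma(\gamma)}{p\lambda\xi\,\Gamma(\kappa)}\,z^\kappa,\qquad z\downarrow0.$$
The rescaled partial sums of the durations and of the block sums therefore converge to a $\kappa$-stable subordinator and a Brownian motion. Any joint limit is a L\'evy process, so the two are independent. Inverting the first shows that the number of blocks completed by time $T$, divided by $T^\kappa$, converges jointly with them to $p\chi$. The incomplete blocks are negligible, because the length of a block is integrable and its largest partial sum of $s_n$ is square integrable, by Doob's inequality. This proves (i).

For the other cases put $B_0=U_1$, so that $U_{n+1}=\sum_{k=0}^nB_ke^{S_n-S_k}$. Almost surely the logarithms of $B_k$ and of the components of $\zeta_k$ are $O(\log n)$ for $k\le n$. Also $a_{n+1}$ is the sum of the $2n+1$ terms $U_1,V_1,\dots,U_{n+1}$. Hence, almost surely,
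\begin{equation}\label{eq:reflect}
\begin{split}
\log U_{n+1}&=S_n-\min_{k\le n}S_k+O(\log n),\\
\log a_{n+1}&=\max_{j\le k\le n}(S_k-S_j)+O(\log n).
\end{split}
\end{equation}
Part (iii) follows from the law of large numbers.

(ii) Now $\log A_1$ has mean zero and variance $\sigma^2$. Consider the functional $\psi_k=\log(1+B_k/(A_kU_k))$. By \eqref{eq:reflect},
$$\sum_{k\le n}\psi_k=\log U_{n+1}-\log U_1-S_n=-\min_{k\le n}S_k+O(\log n).$$
Donsker's theorem and \eqref{eq:reflect} give the limit $(W_t,\Lambda_t,\tau)$ when $\varphi=\psi$. By \eqref{eq:ratio}, it remains to show that $\nu(\psi)=\pi/(\lambda\xi\sin\pi\gamma)$.

The density of $\nu$ is at most $1$. The asymptotics of $\bar F_c$ and $f_a$ show that it is equivalent to $b/u$ at infinity, where $b=\sin\pi\gamma/(\pi\lambda\xi)$. For small $z>0$, invariance gives
$$\int\E\,\frac{(A_1u)^{-z}-(A_1u+B_1)^{-z}}{z}\,\nu(du)=\frac{\E A_1^{-z}-1}{z^2}\cdot z\int u^{-z}\nu(du).$$
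As $z\downarrow0$ the right side tends to $\sigma^2b/2$, which is the claimed value. The integrand on the left tends to $\psi$. For $z\le\epsilon$ it is at most $\epsilon^{-1}(1+(A_1u)^{-\epsilon})(B_1/(A_1u))^\epsilon$, which is integrable if $\epsilon$ is small. Dominated convergence completes the proof.
\end{proof}

The server may empty the queue before $c_n$ and so hide that catastrophe. Let $R_n$ be the distance from $a_n$ to the next point of $\cS$; it is $\cF_{n-1}$-measurable. Put
$$\delta_0=1,\qquad\delta_n=\one\{V_n<R_n\},\qquad b_n=1-\delta_{n-1}\delta_n .$$
If $n\ge1$ and $\delta_n=1$, then $c_n$ is effective.

\begin{lema}\label{lem:cens}
\begin{enumerate}[(i)]
\item If $\kappa\ge0$, then $\sum_{n\le N_T}b_n=o_P(N_T)$.
\item If $\kappa=0$ and $\eta>0$, then $\sum_{n\le N_T}(1+U_n)^{-\eta}b_n=o_P(\log T)$.
\item If $\kappa<0$, then almost surely the set $\{n:\delta_{n-1}=1,\ R_n>U_n\}$ has positive lower density.
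\end{enumerate}
\end{lema}

\begin{proof}
Lemma \ref{lem:res}, applied to $\cS$, gives
\begin{equation}\label{eq:hide}
P(\delta_n=0\,|\,\cA,\cC)\le C\min(1,V_n/a_n)^{1-\beta}.
\end{equation}

(i) We have $\min(1,V_n/a_n)\le2\log(a_{n+1}/a_n)$. By H\"older's inequality, the sum of \eqref{eq:hide} over $n\le N_T$ is at most $CN_T^\beta(1+\log^+(T/a_1))^{1-\beta}$. This is $o_P(N_T)$ by Theorem \ref{teo:cycles}.

(ii) Fix $K$. Once $a_{n-1}\geq K$, the conditional mean of the $n$th term is at most
$$C(1+U_n)^{-\eta}\min\big(1,(V_{n-1}+V_n)/K\big)^{1-\beta}.$$
This is an integrable cycle functional, whose integral tends to zero as $K\to\infty$. Apply Theorem \ref{teo:cycles}(ii).

(iii) Since $U_n$ grows exponentially, $V_n/U_n-Z_n$ and $U_{n+1}/V_n-Z_n'$ tend to zero. So for large $n$ the event $\{Z_{n-1}<1/10,\ Z_{n-1}'<1,\ 2<Z_n<3\}$ implies
$$G_n=\{U_n\le V_n,\ c_n-a_{n-1}\le U_{n-1}\}.$$
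Hence $G_n$ occurs for a set of even $n$ of positive lower density.

Condition on $\cA$, $\cC$ and $\cS\cap[0,c_{n-2}]$. As the hazard rate of the gaps is decreasing, the rest of $\cS$ can be realized as a subset of a copy started afresh at $c_{n-2}$. This is the coupling of Brown \cite{Bro}: the older process always has the smaller hazard rate, so it is a thinning of the younger one. By Lemma \ref{lem:res}, $\cS$ therefore avoids $[a_{n-1},a_{n-1}+U_{n-1}]$ with conditional probability at least a positive constant depending only on $\beta$. The law of large numbers for bounded martingale differences now shows that, for a set of even $n$ of positive lower density, $G_n$ holds and $\cS$ avoids $[a_{n-1},c_n]$. For these $n$ we have $\delta_{n-1}=1$ and $R_n>V_n\ge U_n$.
\end{proof}

\begin{no}\rm
The number of effective catastrophes up to $T$ is therefore $N_T(1+o_P(1))$ if $\kappa\ge0$, and is of exact order $\log T$ if $\kappa<0$. The number of arrivals has order $T^\alpha$. So the proportion of jumps due to catastrophes, on which the estimator of \cite{SR} for a shared clock is based, tends to zero in probability when the clocks are independent.
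\end{no}

\section{Estimation of parameters}

The true parameter $\theta_0=(\gamma,\xi)$ is assumed to lie in the interior of a compact rectangle $\Theta\subset(0,1)\times(0,\infty)$. We write $\theta=(\theta_1,\theta_2)$ for a general point, $\partial=(\partial_1,\partial_2)$ for derivatives in $\theta$, and $P_\theta$ for the corresponding law. Unmarked probabilities refer to $\theta_0$. The parameters $\alpha,\lambda,\beta,\mu$ are fixed. Our estimator does not use them, and our lower bounds hold even if they are known.

Let $g_\theta(\cdot|u)$ be the density of Lemma \ref{lem:res}, and let $\bar G_\theta(\cdot|u)$ be its tail. After time $0$, and after each effective catastrophe, record the time $u$ until the next arrival, and then the further time $y$ until the first downward jump. Give this record the weight $g_\theta(y|u)$ if the jump is a catastrophe, and $\bar G_\theta(y|u)$ if it is a service. The estimator $\hat\theta_T=(\hat\gamma_T,\hat\xi_T)$ is any measurable maximizer over $\Theta$ of the product of the weights of the records completed by time $T$.

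To express this in terms of cycles, define for $r\in(0,\infty]$
$$\ell(\theta;u,r,v)=\one\{v<r\}\log\frac{g_\theta(v|u)}{g_{\theta_0}(v|u)}+\one\{v\ge r\}\log\frac{\bar G_\theta(r|u)}{\bar G_{\theta_0}(r|u)}.$$
Let $e_n$ be the indicator that $c_n$ is effective, with $e_0=1$, and put
$$\ell_n(\theta)=e_{n-1}\ell(\theta;U_n,R_n,V_n),\qquad\ell_n^*(\theta)=\ell(\theta;U_n,\infty,V_n).$$
Then $\hat\theta_T$ maximizes the $\cO_T$-measurable function
$$L_T=\sum_{n:\ a_n+\min(V_n,R_n)\le T}\ell_n ,$$
which differs from $\sum_{n\le N_T}\ell_n$ at most by the last term. We compare it with $L_T^*=\sum_{n\le N_T}\ell_n^*$. The latter cannot be observed, but by Section 2.1 it is the exact log-likelihood ratio of $P_\theta$ to $P_{\theta_0}$ on $\cF_{N_T}$.

\subsection{The information in one cycle}

\begin{lema}\label{lem:info}
Let $V=uZ+M$ be as in Lemma \ref{lem:res}, and let $\ell=\ell(\cdot\,;u,r,V)$. For every $p\ge1$ there are $C<\infty$ and $\eta>0$ such that, for all $u$ and $r$,
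\begin{equation}\label{eq:env}
\E\|\ell\|^p_{C^3(\Theta)}\le C,\qquad\E\|\partial_2\ell\|^p_{C^2(\Theta)}\le C(1+u)^{-\eta}.
\end{equation}
At $\theta_0$ we have $\E\,\partial\ell=0$ and $\E\,\partial^2\ell=-\E\,\partial\ell\,\partial\ell^\top$. If $r=\infty$, then $\E\|\ell-\ell^Z\|^p_{C^2(\Theta)}\to0$ as $u\to\infty$, where
$$\ell^Z(\theta)=\log\frac{\sin\pi\theta_1}{\sin\pi\gamma}-(\theta_1-\gamma)\log Z .$$
\end{lema}

\begin{proof}
By \eqref{eq:mix} we can write $M=\mathcal E/\varrho$, where $\mathcal E$ is standard exponential and $\varrho$ is independent with density $k_\theta$. Let $p_\theta$ be the joint density of $(Z,\varrho,\mathcal E)$, and let $Q=1+|\log Z|+|\log\varrho|$. Formulas \eqref{eq:mix} and \eqref{eq:Z} show that, uniformly on $\Theta$,
$$|\partial^j\log p_\theta|\le C_jQ^j\quad(j\ge1),\qquad|\partial_2\log p_\theta|\le C,\qquad\E_\theta e^{\epsilon Q}\le C$$
for some $\epsilon>0$. In particular $|\log(p_{\theta_0}/p_\theta)|\le CQ$, so $\E_\theta(p_{\theta_0}/p_\theta)^{1+\epsilon'}=\E(p_{\theta_0}/p_\theta)^{\epsilon'}\le C$ for some $\epsilon'>0$. By H\"older's inequality there is $q<\infty$ such that
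\begin{equation}\label{eq:change}
\E|Y|\le C(\E_\theta|Y|^q)^{1/q}
\end{equation}
for every $\theta\in\Theta$ and every function $Y$ of $(Z,\varrho,\mathcal E)$.

The function $\ell$ is the log-likelihood ratio of the statistic $\min(V,r)$. Hence
$$e^{\ell(\theta')-\ell(\theta)}=\E_\theta[\,p_{\theta'}/p_\theta\,|\min(V,r)].$$
For $\theta'$ near $\theta$ the derivatives of $p_{\theta'}/p_\theta$ are dominated by multiples of $e^{\epsilon Q}$, so we may differentiate under the expectation. This gives the two identities at $\theta_0$, and shows that $|\partial_2\ell|\le C$. It also shows that each derivative of $\ell$ at $\theta$ is a polynomial in $P_\theta$-conditional expectations of variables bounded by multiples of powers of $Q$. By Jensen's inequality and \eqref{eq:change}, all moments of these derivatives are bounded uniformly in $\theta,u,r$. Since $\ell(\theta_0)=0$, the Sobolev embedding of $W^{j+1,p}(\Theta)$ in $C^j(\Theta)$, $p>2$, bounds all moments of $\|\ell\|_{C^j}$ for every $j$.

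For the second bound, let $h_u$ be the density of $uZ$ under $P_\theta$. Laplace transforms give $\theta_2\partial_2f=f-f*f$, and therefore
$$\theta_2\,\partial_2g_\theta(\cdot|u)=(h_u-h_u*f)*f .$$
As $h_u$ is decreasing on $(0,\infty)$, its $L^1$ distance from its translate by $x$ is $2P_\theta(uZ\le x)$. Consequently, for a small $\epsilon>0$,
$$\E_\theta|\partial_2\ell(\theta)|\le\|\partial_2g_\theta(\cdot|u)\|_{L^1}\le CP_\theta(uZ\le M)\le Cu^{-\epsilon}\,\E_\theta(M/Z)^\epsilon\le Cu^{-\epsilon}.$$
Since $\partial_2\ell$ is bounded, \eqref{eq:change} gives $\E\|\partial_2\ell\|_{L^1(\Theta)}\le C(1+u)^{-\epsilon/q}$. Now use the interpolation inequality
\begin{equation}\label{eq:interp}
\|F\|_{C^2(\Theta)}\le C\|F\|_{L^1(\Theta)}^{a}\|F\|_{C^3(\Theta)}^{1-a},
\end{equation}
which holds for some $a\in(0,1)$. With $F=\partial_2\ell$, the Cauchy--Schwarz inequality and the moment bounds for $\|\ell\|_{C^4}$ complete the proof of \eqref{eq:env}.

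Finally, under each $P_\theta$ the law of $V/u=Z+M/u$ converges to that of $Z$ in total variation. So $\ell(\theta)\to\ell^Z(\theta)$ in probability for each $\theta$. The moment bounds and \eqref{eq:interp} turn this into the stated convergence.
\end{proof}

Let $I(u)$ be the Fisher information matrix of $g_\theta(\cdot|u)$ at $\theta_0$. The Laplace transform of $\partial_2g_\theta(\cdot|u)$ is strictly positive. Thus $I_{22}(u)>0$, and for fixed $\theta_1$ different values of $\theta_2$ give different densities. By \eqref{eq:env}, $I_{22}:=\int I_{22}(u)\,\nu(du)$ is finite and positive whenever $\kappa\ge0$.

If $\kappa>0$, the whole matrix $I=\int I(u)\,\nu(du)$ is finite. It is positive definite: a null vector has first coordinate zero because $I(u)\to\operatorname{diag}(\pi^2/\sin^2\pi\gamma,0)$ as $u\to\infty$, and then it vanishes because $I_{22}>0$. In the same way, letting $u\to\infty$ shows that $g_\theta(\cdot|u)=g_{\theta_0}(\cdot|u)$ for almost every $u$ only if $\theta=\theta_0$.

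\subsection{At and above the threshold}

Let $\chi$ be as in \eqref{eq:chi}, and let $\cN=(\cN_1,\cN_2)^\top$ be a standard normal vector independent of $\chi$ and $W$. If $\kappa>0$, put
$$D_T=\operatorname{diag}(T^{\kappa/2},T^{\kappa/2}),\qquad J=\chi I,\qquad\Delta=J^{1/2}\cN .$$
If $\kappa=0$, put
$$D_T=\operatorname{diag}\big(\log T,\sqrt{\log T}\big),\quad J=\operatorname{diag}\Big(\frac\tau2,\ \chi I_{22}\Big),\quad\Delta=\Big(\frac{\sqrt\tau\,\cN_1-W_\tau}{2},\ \sqrt{\chi I_{22}}\,\cN_2\Big)^{\!\top}.$$
In both cases let $\Delta_T=D_T^{-1}\partial L_T(\theta_0)$ and $J_T=-D_T^{-1}\partial^2L_T(\theta_0)D_T^{-1}$.

\begin{teo}\label{teo:main}
Consider the queue of Definition \ref{def} with $\alpha+\gamma\ge1$ and $\theta_0$ interior to $\Theta$. As $T\to\infty$ we have $(\Delta_T,J_T)\Rightarrow(\Delta,J)$, and
\begin{equation}\label{eq:est}
D_T(\hat\theta_T-\theta_0)=J_T^{-1}\Delta_T+o_P(1)\Rightarrow J^{-1}\Delta .
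\end{equation}
For every $h\in\mathbb R^2$, the laws $P_{\theta_0+D_T^{-1}h}$ and $P_{\theta_0}$ on $\cO_T$ are mutually contiguous, and
\begin{equation}\label{eq:laq}
\log\frac{dP_{\theta_0+D_T^{-1}h}}{dP_{\theta_0}}\bigg|_{\cO_T}=h^\top\Delta_T-\frac12h^\top J_Th+o_P(1).
\end{equation}
For $\xi'\ne\xi$, the laws $P_{(\gamma,\xi)}$ and $P_{(\gamma,\xi')}$ are singular on $\cO_\infty$.
\end{teo}

\begin{proof}
We use Lenglart's inequality \cite[I.3.30]{JS} in two standard forms. A stopped sum of nonnegative terms is $O_P(1)$, or $o_P(1)$, if the sum of their conditional means is. A stopped martingale is $o_P(1)$ if its predictable variation is, or if its quadratic variation is and its largest jump tends to zero in $L^2$. By Theorem \ref{teo:cycles}, we may also stop all sums after a large constant times $T^\kappa$, respectively $\log^2T$, terms. By \eqref{eq:env}, the largest of the first $n$ norms $\|\ell_k\|_{C^3}$ and $\|\ell_k^*\|_{C^3}$ is $O(n^\epsilon)$ in $L^2$ for every $\epsilon>0$. So single terms are negligible in all the normalizations below, and we may treat $L_T$ as $\sum_{n\le N_T}\ell_n$.

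\smallskip
\emph{Step 1: the function $L_T^*$ when $\kappa>0$.} By \eqref{eq:ratio},
\begin{equation}\label{eq:u1}
L_T^*/N_T\to\nu(\ell^*)/\nu(1)\quad\text{in }C^2(\Theta).
\end{equation}
The limit is minus an averaged Kullback--Leibler divergence. Its only maximizer is $\theta_0$, where its Hessian is $-I/\nu(1)$. Theorem \ref{teo:cycles}(i) with $s_n=\partial\ell_n^*(\theta_0)$ shows that the analogue of $(\Delta_T,J_T)$ for $L_T^*$ converges to $(\Delta,J)$.

\smallskip
\emph{Step 2: the function $L_T^*$ when $\kappa=0$.} For each $K$, only $O_P(\log T)$ of the first $N_T$ cycles have $U_n\le K$, while $N_T$ has exact order $\log^2T$. The last assertion of Lemma \ref{lem:info} therefore gives, in probability,
\begin{equation}\label{eq:u2}
L_T^*/N_T\to\E\ell^Z\quad\text{in }C^2(\Theta),
\end{equation}
and also
\begin{equation}\label{eq:score1}
\partial_1L_T^*(\theta_0)=\sum_{n\le N_T}(\pi\cot\pi\gamma-\log Z_n)+o_P(\log T).
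\end{equation}
The function $\E\ell^Z$ depends only on $\theta_1$, and is maximal only at $\theta_1=\gamma$.

The dependence on $\theta_2$ appears at a smaller scale. The $C^2$ norm of $\varphi_n(\theta)=\ell_n^*(\theta)-\ell_n^*(\theta_1,\xi)$ is at most $C\|\partial_2\ell_n^*\|_{C^2}$. It is integrable, by \eqref{eq:env} and because $\nu(du)\le C(1+u)^{-1}du$. Let $\Psi_T=\sum_{n\le N_T}\psi_n/\nu(\psi)$, with $\psi$ as in the proof of Theorem \ref{teo:cycles}. Then $\Psi_T/\log T\Rightarrow\chi$, and
\begin{equation}\label{eq:u3}
[L_T^*(\theta)-L_T^*(\theta_1,\xi)]/\Psi_T\to\Phi(\theta):=\nu(\varphi(\theta))\quad\text{in }C^2(\Theta).
\end{equation}
Here $\Phi(\gamma,\theta_2)<0$ for $\theta_2\neq\xi$, and $\partial_2^2\Phi(\theta_0)=-I_{22}$. By \eqref{eq:u2} and \eqref{eq:u3}, the diagonal entries of the normalized negative Hessian converge to $\tau/2$ and $\chi I_{22}$. Its off-diagonal entry is $O_P((\log T)^{-1/2})$.

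For the scores, consider the three martingales
\begin{gather*}
W^T_t=\frac{S_{n(t)}}{\log T},\qquad
\tilde W^T_t=\frac1{\log T}\sum_{k\le n(t)}\Big(\log\frac{Z_k'}{Z_k}-\E\log\frac{Z_k'}{Z_k}\Big),\\
Y^T_t=\frac1{\sqrt{\log T}}\sum_{k\le n(t)}\partial_2\ell_k^*(\theta_0).
\end{gather*}
Their predictable variations converge to $t$, $t$ and $I_{22}\chi_t$, jointly with $W^T\Rightarrow W$. The first two are orthogonal, since $\log Z_k$ and $\log Z'_k$ have the same variance. By \eqref{eq:env}, their covariations with $Y^T$ are at most $C(\log T)^{-3/2}\sum_{k\le n(t)}(1+U_k)^{-\eta}$ for some $\eta>0$, and this tends to zero. The largest jumps tend to zero in $L^2$. Hence the triple is tight, and every limit $(W,\tilde W,Y)$ is a continuous local martingale with bracket $\operatorname{diag}(t,t,I_{22}\chi_t)$ \cite[Chapters VI and IX]{JS}.

By Knight's theorem \cite[Theorem V.1.9]{RY}, $Y_t=\hat W_{I_{22}\chi_t}$, where $W,\tilde W,\hat W$ are independent Brownian motions. The sum in \eqref{eq:score1}, divided by $\log T$, is $(\tilde W^T-W^T)/2$ evaluated at $\sigma^2N_T/\log^2T$. This time converges to $\tau$, and $\tau$ and $\chi$ are functions of $W$. So the analogue of $(\Delta_T,J_T)$ for $L_T^*$ again converges to $(\Delta,J)$.

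\smallskip
\emph{Step 3: from $L_T^*$ to $L_T$.} The difference $d_n=\ell_n-\ell_n^*$ vanishes when $b_n=0$. For $H_n\ge0$ and $w_n,K>0$ we have
$$H_nb_n\le Kw_nb_n+H_n^2/(Kw_n).$$
First take $H_n=\|d_n\|_{C^2}+\|d_n\|_{C^2}^2$ and $w_n=1$. When $\kappa=0$, take also $H_n=\|\partial_2d_n\|_{C^2}+\|\partial_2d_n\|^2_{C^2}$ and $w_n=(1+U_n)^{-\eta}$ with $\eta$ small. In both cases $\E[H_n^2|\cF_{n-1}]\le Cw_n^2$ by \eqref{eq:env}. Summing, using Lemma \ref{lem:cens}, and letting $K\to\infty$, we get
$$\sum_{n\le N_T}\big(\|d_n\|_{C^2}+\|d_n\|^2_{C^2}\big)=o_P(N_T)$$
and, when $\kappa=0$,
$$\sum_{n\le N_T}\big(\|\partial_2d_n\|_{C^2}+\|\partial_2d_n\|^2_{C^2}\big)=o_P(\log T).$$
So \eqref{eq:u1}, \eqref{eq:u2} and \eqref{eq:u3} hold for $L_T$ in probability. Since $e_{n-1},U_n,R_n$ are $\cF_{n-1}$-measurable, the $\partial d_n(\theta_0)$ are martingale differences. The bounds on the squares then give $D_T^{-1}\partial(L_T-L_T^*)(\theta_0)=o_P(1)$. Hence $(\Delta_T,J_T)$ differs from its analogue for $L_T^*$ by $o_P(1)$, and converges to $(\Delta,J)$.

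\smallskip
\emph{Step 4: the estimator.} If $\kappa>0$, consistency follows from \eqref{eq:u1}. If $\kappa=0$, then \eqref{eq:u2} gives $\hat\gamma_T\to\gamma$. Since $L_T(\hat\theta_T)\ge L_T(\hat\gamma_T,\xi)$, \eqref{eq:u3} gives $\Phi(\hat\theta_T)\ge-o_P(1)$, and the continuity of $\Phi$ forces $\hat\xi_T\to\xi$.

By \eqref{eq:env}, the third derivatives of $L_T$ and $L_T^*$ are uniformly $O_P(N_T)$. When $\kappa=0$, those involving $\partial_2$ are uniformly $O_P(\log T)$. So the normalized Hessians are Lipschitz in $\theta$ with constant $O_P(1)$. Taylor's formula for $\partial L_T(\hat\theta_T)=0$ now gives \eqref{eq:est}, because $J$ is almost surely invertible.

To prove singularity, choose $\Theta$ with $(\gamma,\xi)$ and $(\gamma,\xi')$ in its interior. Along a suitable deterministic sequence of times, $\hat\xi_T$ converges almost surely to $\xi$ under one law and to $\xi'$ under the other.

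\smallskip
\emph{Step 5: the likelihood of the observations.} Put
$$\Pi_T^*=\exp L_T^*(\theta_0+D_T^{-1}h),\qquad\Pi_T=\exp\big(h^\top\Delta_T-\tfrac12h^\top J_Th\big).$$
By Taylor's formula $\Pi_T^*-\Pi_T\to0$ in probability, and both converge in law to $\Pi=\exp(h^\top\Delta-\frac12h^\top Jh)$. We claim that $\E\Pi=1$. For $\kappa>0$ it suffices to integrate out $\cN$. For $\kappa=0$ this integration leaves $\E\exp(-h_1W_\tau/2-h_1^2\tau/8)$. By Girsanov's theorem this is the probability that $\tau<\infty$ for a Brownian motion with drift $-h_1/2$, which is one.

Since $\E\Pi_T^*=1$, the variables $\Pi_T^*$ are uniformly integrable along any sequence $T\to\infty$. As $\Pi>0$, mutual contiguity holds on $\cF_{N_T}$, and hence on $\cO_T$. Uniform integrability also gives
$$\lim_{K\to\infty}\limsup_{T\to\infty}\E|\Pi_T^*-\min(\Pi_T,K)|=0 .$$
The likelihood ratio on $\cO_T$ is $\E[\Pi_T^*|\cO_T]$, and $\Pi_T$ is $\cO_T$-measurable. So this ratio is $\Pi_T+o_P(1)$, which proves \eqref{eq:laq}.
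\end{proof}

\begin{no}\rm
By contiguity, no estimator of a coordinate of $\theta$ can have an error of smaller order than in \eqref{eq:est} both at $\theta_0$ and at $\theta_0+D_T^{-1}(1,1)^\top$. This is the sense in which the speeds are optimal. For $\kappa>0$, \eqref{eq:laq} is local asymptotic mixed normality, and \eqref{eq:est} says that $\hat\theta_T$ attains the bound of the convolution theorem \cite{Jeg}. It is thus asymptotically efficient among regular estimators based on $\cO_T$.
\end{no}

\begin{no}\rm
For $\kappa=0$, \eqref{eq:est} reads
$$\log T\,(\hat\gamma_T-\gamma)\Rightarrow\frac{\Lambda_\tau-1}{\tau}+\frac{\cN_1}{\sqrt\tau},\qquad
\sqrt{\frac{\lambda\xi I_{22}\sin\pi\gamma}{\pi}\log T}\;(\hat\xi_T-\xi)\Rightarrow\frac{\cN_2}{\sqrt{\Lambda_\tau}} .$$
The second limit is Student's law with two degrees of freedom. The model is not locally asymptotically mixed normal, since $\E[\Delta_1|J]=(\Lambda_\tau-1)/2$. The reason is that a local change of $\gamma$ gives a drift to $W$, much as in an autoregression with a unit root.
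\end{no}

\subsection{Below the threshold}

\begin{teo}\label{teo:sub}
Consider the queue of Definition \ref{def} with $\alpha+\gamma<1$.
\begin{enumerate}[(i)]
\item For all $\xi,\xi'>0$, the laws $P_{(\gamma,\xi)}$ and $P_{(\gamma,\xi')}$ are equivalent on $\cO_\infty$. Hence no estimator of the rate is consistent at two different values, even if all other parameters are known.
\item If $\theta_0$ is interior to $\Theta$, then $\hat\gamma_T-\gamma=O_P((\log T)^{-1/2})$. This speed is optimal: for every real $h$, the laws $P_{(\gamma+h/\sqrt{\log T},\,\xi)}$ and $P_{(\gamma,\xi)}$ on $\cO_T$ are mutually contiguous.
\end{enumerate}
\end{teo}

\begin{proof}
By Theorem \ref{teo:cycles}(iii), $\sum_n(1+U_n)^{-\eta}<\infty$ almost surely for every $\eta>0$. A nonnegative adapted series converges wherever the series of its conditional means does. So \eqref{eq:env} gives
\begin{equation}\label{eq:finite}
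\sum_{n\ge1}\big(\|\partial_2\ell_n^*\|_{C^2}+\|\partial_2\ell_n\|_{C^2}\big)<\infty\quad\text{a.s.}
\end{equation}

(i) Choose $\Theta$ containing both points. The density of $P_{(\gamma,\xi')}$ with respect to $P_{(\gamma,\xi)}$ on $\cF_n$ is $\exp\sum_{k\le n}\ell_k^*(\gamma,\xi')$. By \eqref{eq:finite} it has a strictly positive limit, $P_{(\gamma,\xi)}$-almost surely. Thus $P_{(\gamma,\xi)}\ll P_{(\gamma,\xi')}$ on $\cF_\infty\supset\cO_\infty$. Now exchange $\xi$ and $\xi'$.

(ii) By \eqref{eq:finite}, $L_T(\theta)-L_T(\theta_1,\xi)$ is almost surely bounded in $T$ and $\theta$. Write
$$\sum_{k\le n}\ell_k(x,\xi)=\mathcal M_n(x)-\sum_{k\le n}\mathcal K_k(x),\qquad\mathcal K_k(x)=-\E[\ell_k(x,\xi)|\cF_{k-1}]\ge0 .$$
Here $\mathcal M_n(x)$ is a martingale and $\mathcal M_n(\gamma)=0$. The inequality $\sup|F'|^2\le C\int(F'^2+F''^2)$, Doob's inequality and \eqref{eq:env} give $\E\max_{k\le n}\sup_x|\mathcal M_k'(x)|^2\le Cn$.

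Suppose that $\delta_{k-1}=1$ and $R_k>U_k$. Then $e_{k-1}=1$, and $\mathcal K_k(x)$ is the Kullback--Leibler divergence between two laws of $\min(V_k,R_k)$. This variable determines the event $\{V_k\le U_k\}$. Under the parameter $(x,\xi)$, that event has conditional probability $P_x(Z\le1)+O((1+U_k)^{-\eta})$ for some $\eta>0$, uniformly in $x$, as is seen by separating the case $M>\sqrt{U_k}$. By \eqref{eq:Z}, the derivative of $P_x(Z\le1)$ is $-\operatorname{Cov}_x(\one\{Z\le1\},\log Z)$, which is continuous and positive. Pinsker's inequality therefore gives, for some $\epsilon>0$,
$$\mathcal K_k(x)\ge\epsilon(x-\gamma)^2-C(1+U_k)^{-\eta}.$$
Such indices $k$ have positive lower density by Lemma \ref{lem:cens}(iii). Also $N_T\sim m^{-1}\log T$, and the last term of the sum is $O_P(\sqrt{\log T})|x-\gamma|$. So there is a random $\epsilon'>0$ such that, for large $T$,
$$0\le L_T(\hat\theta_T)\le-\epsilon'\log T\,(\hat\gamma_T-\gamma)^2+O_P(\sqrt{\log T})\,|\hat\gamma_T-\gamma|+O_P(1).$$
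This proves the upper bound.

Finally $U_n\to\infty$, so Lemma \ref{lem:info}, Taylor's formula and the central limit theorem show that $L_T^*(\gamma+h/\sqrt{\log T},\xi)$ converges to a normal law with variance $v=h^2\pi^2/(m\sin^2\pi\gamma)$ and mean $-v/2$. This gives mutual contiguity on $\cF_{N_T}$, and hence on $\cO_T$.
\end{proof}

\subsection{An integral test for the ordinary queue}

We now consider the usual first-come, first-served $GI/GI/1$ queue, initially empty. The arrival times $t_1<t_2<\cdots$ form a renewal process with positive gaps, and the service times $y_1,y_2,\dots$ are i.i.d.\ and positive. Each point of a fractional Poisson process $\cC$, of order $\gamma\in(0,1)$ and rate $\xi$, removes all customers, including the one in service. The three inputs are independent. As before, we observe the times and causes of the jumps. Let $P_\xi$ be the law of the observations on $[0,\infty)$, everything except $\xi$ being fixed.

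\begin{teo}\label{teo:gigi}
Let $\xi\neq\xi'$ be positive, and put
$$\mathcal I=\int_1^\infty\frac{t^{\gamma-1}}{\E\min(t_1,t)}\,dt .$$
\begin{enumerate}[(i)]
\item If $\mathcal I=\infty$, then $P_\xi$ and $P_{\xi'}$ are singular.
\item If $\mathcal I<\infty$ and $\E y_1<\infty$, then $P_\xi$ and $P_{\xi'}$ are equivalent.
\item If the arrivals are fractional Poisson of order $\alpha\in(0,1)$, then for any law of $y_1$ the two laws are singular when $\alpha+\gamma\ge1$ and equivalent when $\alpha+\gamma<1$.
\end{enumerate}
\end{teo}

\begin{proof}
Let $p_k=\E\min(1,t_k^{\gamma-1})$. The renewal function $1+\sum_kP(t_k\le t)$ lies between one and two times $t/\E\min(t_1,t)$ \cite[Lemma 1]{Eri}. Integration by parts shows that $\sum_kp_k$ and $\mathcal I$ are finite or infinite together.

(i) Choose $0<r<K$ with $P(y_1>r)>0$ and $P(r<t_1\le K)>0$. Let
$$G_k=\{\cC\cap(t_k,t_k+r]\ne\emptyset,\ y_k>r,\ r<t_{k+1}-t_k\le K\}.$$
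By Lemma \ref{lem:res}, the probability that $\cC$ meets $(t,t+r]$ lies between two positive multiples of $\min(1,t^{\gamma-1})$. Hence $P(G_k)$ is comparable to $p_k$. Restarting $\cC$ at its first point after $t_j$ gives $P(G_j\cap G_k)\le Cp_jp_{k-j}$ for $j<k$. By the Kochen--Stone lemma, infinitely many $G_k$ occur with positive probability. This event is invariant under finite permutations of the i.i.d.\ triples formed by the $k$th arrival gap, service time and catastrophe gap. By the Hewitt--Savage law it has probability one.

Call an arrival a \emph{trial} if it is the first after an effective catastrophe and follows it by a time $u\le K$. On $G_k$ the arrival $t_{k+1}$ is a trial, so there are infinitely many trials. Let $u_i$ be the delay of the $i$th trial, and let $o_i$ be the indicator that its customer is removed by a catastrophe. Both are observed. The stream $\cC$ starts afresh at the effective catastrophe, and nothing more is learned about it before the trial. So, given the observations up to the trial, $o_i=1$ with probability
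$$q_\xi(u_i),\qquad\text{where } q_\xi(u)=P(uZ+\xi^{-1/\gamma}M<y_1),\quad M\sim ML(\gamma,1),$$
and $Z,M,y_1$ are independent. This function is continuous on $[0,K]$ and strictly increasing in $\xi$. Hence $q_{\xi'}-q_\xi$ has constant sign and is bounded away from zero on $[0,K]$. By the martingale law of large numbers, $n^{-1}\sum_{i\le n}(o_i-q_\xi(u_i))$ tends to zero almost surely under $P_\xi$, and almost surely fails to do so under $P_{\xi'}$.

(ii) Let $\mathcal B$ be the union of the closed service intervals of the same queue without catastrophes. Catastrophes only reduce the workload, so points of $\cC$ outside $\mathcal B$ are never effective. The observations are therefore a function of the arrivals, the service times and $\cC\cap\mathcal B$. Customer $k$ is served after $t_k$, so
$$\int_{\mathcal B}t^{\gamma-1}dt\le\sum_ky_kt_k^{\gamma-1}<\infty\quad\text{a.s.}$$
The measure $dC^\gamma_t$ is independent of $\mathcal B$ and has mean $t^{\gamma-1}dt/\Gamma(\gamma)$. It thus gives finite mass to $\mathcal B$ almost surely. Given the arrivals, the service times and $C^\gamma$, whose joint law does not involve $\xi$, the set $\cC\cap\mathcal B$ is a Poisson process with the finite intensity $\xi\one_{\mathcal B}\,dC^\gamma$. Poisson processes with proportional finite intensities have equivalent laws, and (ii) follows.

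(iii) Here $\E\min(t_1,t)$ has order $t^{1-\alpha}$, so $\mathcal I=\infty$ exactly when $\alpha+\gamma\ge1$, and then (i) applies. If $\alpha+\gamma<1$, replace $\cS$ by the sequence $\{y_k\}$ in the definition of $\cF_n$. The observations are still $\cF_\infty$-measurable and the likelihood ratios on $\cF_n$ are unchanged. The proof of Theorem \ref{teo:sub}(i) therefore applies.
\end{proof}

\section{Conclusion}

When arrivals and catastrophes run on independent fractional clocks, one path of the queue determines the catastrophe rate exactly when $\alpha+\gamma\ge1$. The recursion \eqref{eq:rec} explains why. The order of the catastrophes enters through a multiplicative term, which is visible at every scale. Their rate enters only through an additive term, which fades as the cycles grow. For the restless queue this led to the optimal speeds in all three regimes, to an efficient estimator above the threshold, and to the exact limit at the threshold. For the ordinary queue with finite mean service time, the threshold extends to an integral test for any renewal arrivals.

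Two questions remain open. Below the threshold we found the optimal speed for $\gamma$, but not a limit law. We also assumed that the cause of each jump is recorded. Our impossibility results and lower bounds remain true without this information, but the estimator would then have to handle jumps from $1$ to $0$, whose cause is ambiguous.

\end{document}
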